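# Risk Lower Bounds for Lévy Processes at Unobserved Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of a Lévy process at one time determines its law at every other time. One may therefore hope to remove the discrepancy term that keeps the risk bounds of Zhang and Tao (2013) from tending to zero. We study when this can be done uniformly over Lévy processes. Let independent samples be drawn at a finite set $S$ of times. Call $t$ *reachable* if a walk with steps $\pm s$, $s\in S$, goes from $0$ to $t$ without leaving $[0,t]$. At a reachable time, bounded risks can be estimated at the square-root rate whenever the process belongs to a known finite list. At any other time, and for every sample size, we construct two symmetric compound Poisson processes on the integers that give almost identically distributed data but have almost singular laws at that time. For example, samples at times 5 and 7 control time 9 but not time 8. We deduce that, for deterministic sampling times, no learner can improve the coefficient of the discrepancy term uniformly over Lévy processes. For a sampling window $[T_1,T_2]$ and a target $T_2<t<2T_1$, we also find the minimax error for two candidate processes up to absolute constants.

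**Keywords:** Lévy process, risk bound, minimax lower bound, discrepancy, total variation, Fine–Wilf theorem

## 1. Introduction

When the distribution of the data changes with time, a risk bound usually has two terms. One measures the complexity of the function class and decreases with the sample size. The other measures the discrepancy between the sampled distributions and the target distribution, and it need not decrease. Mohri and Muñoz Medina (2012) and Kuznetsov and Mohri (2020) proved bounds of this form, and Brock and Nagler (2026) studied an alternative based on the drift of the best predictor.

Zhang and Tao (2013) gave such a bound for samples from a Lévy process. They pointed out that their discrepancy term $\Sigma_N^{(*)}$ may prevent the empirical risk from converging to the expected risk. This leaves open whether the obstacle lies in the empirical risk or in the learning problem itself.

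Lower bounds for drifting distributions and domain adaptation (Barve and Long, 1997; Ben-David et al., 2010) do not answer this question, because they choose the distributions at different times separately. A Lévy process allows no such choice: if two Lévy processes have the same law at one positive time, then they have the same law at all times. What matters is whether this determination is stable.

Mariucci and Reiß (2018) and Carpentier et al. (2018) bounded total variation distances between Lévy marginals in terms of the characteristic triplets. Here we assume nothing about the triplets and compare the distances at different times. The closest earlier examples that we know are those of Rubin and of Tucker, in which the marginals of one process change from singular to absolutely continuous at a critical time (see Sato, 1999, Section 27). To our knowledge, the set of times to which closeness of two processes must propagate has not been determined before.

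### 1.1 Overview of Main Results

For a finite set $S$ of sampling times, closeness in total variation on $S$ forces closeness at $t$ if and only if $t$ is reachable from $S$. Sufficiency is a short interpolation argument (Proposition 3). Necessity is our main construction (Theorem 5), and it holds already for symmetric integer-valued processes with bounded jumps.

We obtain three results on learning.

- For deterministic sampling times, the worst-case error of any estimator of the time-averaged risk is essentially at least $\Sigma_N^{(*)}$. The worst-case excess risk of any learner is essentially at least $2\Sigma_N^{(*)}$. Both constants are exact for independent samples (Theorem 6).
- With $n$ independent samples at each time of $S$ and a list of candidate processes of fixed size, the minimax error is $O(n^{-1/2})$ at reachable times. At every other time, it equals the error of ignoring the data (Theorem 7).
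- With $N$ independent samples placed optimally in $[T_1,T_2]$ and two candidates, the minimax error at $t\in(T_2,2T_1)$ has order $\min\{1,(t-T_1)/((T_2-T_1)\sqrt N)\}$. At $t=2T_1$ it is at most $7/\sqrt N$, however narrow the window (Theorem 9).

These are minimax statements. The hard processes depend on the sample size, and their jump sizes and intensities are not bounded uniformly.

### 1.2 Organization of the Paper

Section 2 describes the learning problem, and Section 3 defines reachable times. Section 4 states the transfer inequality and the examples that complement it. Section 5 treats the discrepancy term, Section 6 treats convergence and rates, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem Setup

We identify a Lévy process on $\mathbb R^K$ with its family $P=(P_t)_{t\ge0}$ of marginals, and write $P_tf=\int f\,dP_t$. Fix $0<T_1<T_2$, put $T=T_2-T_1$, and let $t_1\le\dots\le t_N$ be deterministic times in $[T_1,T_2]$. We consider two ways of observing the process.

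- **Snapshots.** The samples $Z_{t_i}\sim P_{t_i}$ are independent.
- **Paths.** One or several independent paths are each observed at all the times $t_i$.

By taking increments, path data are equivalent to snapshots at the positive times among $t_i-t_{i-1}$, where $t_0=0$.

For a class $\mathcal F$ of Borel functions with range in $[-1,1]$, let $\|\mu-\mu'\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f-\mu'f|$. Following Zhang and Tao (2013), define the expected risk, the empirical risk and the discrepancy by

$$
\mathrm Ef=\frac1T\int_{T_1}^{T_2}P_tf\,dt,\qquad
\mathrm E_Nf=\frac1N\sum_{i=1}^Nf(Z_{t_i}),\qquad
\Sigma_N^{(*)}=\sup_{t\in[T_1,T_2]}\frac1N\sum_{i=1}^N\|P_{t_i}-P_t\|_{\mathcal F}.
$$

Their Theorem 12 bounds $\sup_{f,t}|P_tf-\mathrm E_Nf|$ by $\Sigma_N^{(*)}$ plus a covering-number term. Its derivation treats the samples as independent, which is the snapshot model. We only need the following simple version for comparison. For snapshots and a finite class with range in $[-\sigma,\sigma]$, Hoeffding's inequality gives, with probability at least $1-\delta$,

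$$
\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|
\le\sup_{f\in\mathcal F,\ t\in[T_1,T_2]}|P_tf-\mathrm E_Nf|
\le\Sigma_N^{(*)}+\sigma\sqrt{\frac{2\ln(2|\mathcal F|/\delta)}N}. \tag{1}
$$

The excess risk of empirical risk minimization is then at most twice the right-hand side.

To measure what other methods can achieve from snapshots at $\mathbf t=(t_1,\dots,t_N)$, define for $k\ge2$

$$
\mathcal E_k(\mathbf t,t)=\sup_{\mathcal P,f}\ \inf_{\hat\theta}\ \max_{P\in\mathcal P}\ \mathbb E_P|\hat\theta-P_tf|. \tag{2}
$$

Here $\mathcal P$ ranges over lists of at most $k$ Lévy processes in a common dimension, and $f$ over Borel functions with $|f|\le1$. The estimator $\hat\theta$ knows both $\mathcal P$ and $f$. The choice $\hat\theta=0$ shows that $\mathcal E_k\le1$.

## 3. Reachable Times and Lévy Processes

This section introduces the combinatorial condition in our results and the processes used in our examples.

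### 3.1 Reachable Times

**Definition 1** *Let $S\subset(0,\infty)$ and $t>0$. Let $L_S(t)$ be the least $L$ for which there are points*

$$
0=x_0,\ x_1,\dots,\ x_L=t,\qquad x_i\in[0,t],\qquad |x_i-x_{i-1}|\in S.
$$

*Put $L_S(t)=\infty$ if there is no such walk. The time $t$ is reachable from $S$ if $L_S(t)<\infty$.*

For integer $S$ and $t$, reachability means that every word $w_0w_1\cdots w_t$ having all elements of $S$ as periods satisfies $w_0=w_t$. By the theorem of Fine and Wilf (1965), every integer $t\ge p+q-2$ is therefore reachable from two coprime integers $p,q\ge2$.

For $S=\{5,7\}$, the reachable times are $5$, $7$ and all integers from $9$ onward. The walk $0,7,2,9$ reaches $9$, although $9$ is not a sum of elements of $S$. In contrast, a walk that starts at $0$ and stays in $[0,8]$ visits only $0,2,5,7$.

### 3.2 Elementary Lévy Processes

**Definition 2** *A Lévy process is elementary if it is a symmetric compound Poisson process on $\mathbb Z$ with finitely many jump sizes.*

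Such a process has no Gaussian component and has bounded jumps, so it satisfies Conditions (C2) and (C3) of Zhang and Tao (2013). Their Condition (C1) asks for a bounded derivative. By piecewise cubic interpolation, every $f:\mathbb Z\to[-\sigma,\sigma]$ extends to a differentiable function $\mathbb R\to[-\sigma,\sigma]$ with $|f'|\le3\sigma$. It is therefore enough to define our functions on $\mathbb Z$.

## 4. Transfer Inequality and Separating Examples

We first show that closeness propagates along walks, and then that it propagates in no other way.

### 4.1 Preliminaries

Write $d_{\rm TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. For discrete laws, write $d_{\rm H}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Distances between random variables refer to their laws. We use the standard facts that $d_{\rm TV}\le d_{\rm H}$, that $d_{\rm H}^2$ is at most the $\chi^2$-divergence, and that $d_{\rm TV}$ and $d_{\rm H}^2$ are subadditive over products (see Tsybakov, 2009, Chapter 2).

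If two data distributions are within $\Delta$ in total variation, then every test errs with probability at least $(1-\Delta)/2$ under one of them. If the corresponding target values are $\theta_0$ and $\theta_1$, then every estimator satisfies

$$
\max_{i=0,1}\mathbb E_i|\hat\theta-\theta_i|\ge\tfrac12|\theta_0-\theta_1|(1-\Delta). \tag{3}
$$

If $U$ is Poisson with mean $\lambda$, then the $\chi^2$-divergence of $U+1$ from $U$ is $\mathbb E(U/\lambda-1)^2=1/\lambda$. The triangle inequality gives

$$
d_{\rm TV}(U+j,U)\le d_{\rm H}(U+j,U)\le|j|/\sqrt\lambda,\qquad j\in\mathbb Z. \tag{4}
$$

### 4.2 Transfer Inequality

A class $\mathcal F$ is translation invariant if $f(\cdot+v)\in\mathcal F$ for all $f\in\mathcal F$ and $v\in\mathbb R^K$.

**Proposition 3** *Let $P,Q$ be Lévy processes on $\mathbb R^K$, let $\mathcal F$ be translation invariant, and let $t$ be reachable from $S$. Then*

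$$
\|P_t-Q_t\|_{\mathcal F}\le L_S(t)\,\sup_{s\in S}\|P_s-Q_s\|_{\mathcal F}.
$$

*In particular, this inequality holds for $d_{\rm TV}$.*

**Proof.** Put $H_x=P_x*Q_{t-x}$ for $x\in[0,t]$, so that $H_0=Q_t$ and $H_t=P_t$. If $0\le x\le x+s\le t$, then

$$
H_{x+s}-H_x=(P_s-Q_s)*P_x*Q_{t-x-s}.
$$

By translation invariance, convolution with a probability measure does not increase $\|\cdot\|_{\mathcal F}$. Now sum along a shortest walk. ■

The walk must stay in $[0,t]$ because $H_x$ is undefined elsewhere. To show that this restriction is necessary, we need convolutions for which cancellation fails approximately, in a prescribed pattern.

### 4.3 Realization of Relations

Let $\mathcal L$ be a finite alphabet and $\mathbb N=\{0,1,\dots\}$. An element $z\in\mathbb N^{\mathcal L}$ is a formal sum of letters, with coordinates $z_x$ and size $|z|=\sum_xz_x$.

Fix a family of relations $u\sim u'$, each with $|u|=|u'|$. A *move* replaces $z+u$ by $z+u'$ or conversely, where $z\in\mathbb N^{\mathcal L}$. Write $z\sim z'$ if a sequence of moves joins $z$ to $z'$. Let $[z]$ be the class of $z$, and let $M$ be the set of classes.

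**Theorem 4** *Let $X,X'$ be compound Poisson processes on $\mathbb N^{\mathcal L}$ with finitely many jump sizes. Let $I\subset(0,\infty)$ be compact and let $\eta>0$. There are elementary processes $P,Q$, a map $\pi:\mathbb Z\to M$, and Markov kernels $\kappa_s$ from $M$ to $\mathbb Z$ such that, for all $s\in I$,*

$$
d_{\rm TV}(P_s,\kappa_s[X_s])\le\eta,\qquad d_{\rm TV}(\pi P_s,[X_s])\le\eta,
$$

*and the same inequalities hold for $Q$ and $X'$. Here $\kappa_s[X_s]$ and $\pi P_s$ denote image laws.*

Thus a snapshot of the integer-valued process reveals the class $[X_s]$ and almost nothing else.

The proof uses an encoding lemma (Lemma 11), which is a form of the *robust additive randomized encodings* introduced by Halevi et al. (2023). For general functions, the published constructions that we know give either robustness with computational security (Halevi et al., 2023; Bitansky and Freizeit, 2024) or statistical security without robustness (Bitansky et al., 2025). We need both properties, so Appendix A proves the lemma in full. It serves here as a tool; the contribution we claim is the results on Lévy processes.

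### 4.4 Separating Examples

**Theorem 5** *Let $S\subset(0,\infty)$ be finite and $\mathcal T\subset(0,\infty)$ be compact, both nonempty, and let $0<\varepsilon<1$. Assume that no time in $\mathcal T$ is reachable from $S$, or more generally that*

$$
L_S(t)\ge L_0:=\Big(1+\frac{1024\,|S|\max\mathcal T}{\varepsilon^3\min S}\Big)^{|S|}\qquad\text{for all }t\in\mathcal T. \tag{5}
$$

*Then there are elementary processes $P,Q$ and a function $f:\mathbb Z\to\{-1,0,1\}$ such that*

$$
d_{\rm TV}(P_s,Q_s)\le\varepsilon,\qquad P_s|f|\le\varepsilon,\qquad Q_s|f|\le\varepsilon\qquad(s\in S),
$$

$$
P_t\{f=1\}\ge1-\varepsilon,\qquad Q_t\{f=-1\}\ge1-\varepsilon\qquad(t\in\mathcal T).
$$

For instance, take $S=\{5,7\}$ and $\mathcal T=\{6,8\}$. By Theorem 5 and Proposition 3, the distances at times $5,6,7,8,9$ can be made arbitrarily close to $0,1,0,1,0$. Condition (5) also shows that the factor in Proposition 3 cannot stay bounded as $L_S(t)$ grows, even when $|S|$ and $t/\min S$ are bounded.

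Symmetry rules out an explanation by an unknown phase of the characteristic function. The characteristic functions in Theorem 5 are positive and satisfy $\widehat P_t=\widehat P_s^{\,t/s}$. For fixed $S$ and unreachable $t$, they therefore become uniformly close at time $t$ as $\varepsilon\to0$, while the laws become singular.

## 5. Risk Lower Bounds for Lévy Processes

The next theorem shows that using the Lévy structure does not improve the worst-case dependence on $\Sigma_N^{(*)}$.

**Theorem 6** *Fix deterministic times $t_1,\dots,t_N\in[T_1,T_2]$, and observe either snapshots or any fixed number of paths. Let $0<\sigma\le1$ and $0<\varepsilon<1$. There are two elementary processes and a class $\mathcal F=\{f,-f\}$ with $|f|\le\sigma$ such that $|\Sigma_N^{(*)}-\sigma|\le\varepsilon\sigma$ under both processes, and the following hold.*

*(a) For every estimator $\hat\theta$, under one of the two processes,*

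$$
\Pr\big\{|\hat\theta-\mathrm Ef|\ge(1-\varepsilon)\Sigma_N^{(*)}\big\}\ge\frac{1-\varepsilon}2.
$$

*(b) For every rule that selects $\hat f\in\mathcal F$, under one of the two processes,*

$$
\Pr\Big\{\mathrm E\hat f-\min_{f'\in\mathcal F}\mathrm Ef'\ge2(1-\varepsilon)\Sigma_N^{(*)}\Big\}\ge\frac{1-\varepsilon}2.
$$

The class $\{f,-f\}$ is the loss class of the two constant predictors $g=\pm1$ under the loss $\ell(g,y)=gf(y)$. For this class, the last term in (1) is $O(\sigma/\sqrt N)$. Hence the constants $1$ and $2$ are exact for snapshots.

The restriction to deterministic times matters. Snapshots at independent uniform times are i.i.d. from the time-averaged law, so they estimate $\mathrm Ef$ with no discrepancy term.

## 6. Convergence Analysis

We now consider the risk at a single target time. Throughout this section the data are snapshots.

### 6.1 Asymptotic Convergence

**Theorem 7** *Let $S\subset(0,\infty)$ be finite and nonempty, let $\mathbf t$ contain each time of $S$ exactly $n\ge1$ times, and let $k\ge2$. If $t>0$ is not reachable from $S$, then $\mathcal E_k(\mathbf t,t)=1$. If $t$ is reachable from $S$, then*

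$$
\mathcal E_k(\mathbf t,t)\le L_S(t)\sqrt{\frac{8\ln(k^2|S|)}n}.
$$

At reachable times, the list of candidates can be dropped if the class is translation invariant. Let $\hat\mu_s$ be the empirical law of the snapshots at time $s$, and put $D(Q)=\max_{s\in S}\|Q_s-\hat\mu_s\|_{\mathcal F}$.

**Proposition 8** *Let $\mathcal F$ be translation invariant and let $t$ be reachable from $S$. Let $\hat P$ minimize $D$ over all Lévy processes on $\mathbb R^K$, up to an additive error $1/n$. Then the true process $P$ satisfies*

$$
\sup_{f\in\mathcal F}|\hat P_tf-P_tf|\le L_S(t)\big(2D(P)+1/n\big).
$$

**Proof.** For $s\in S$ we have $\|\hat P_s-P_s\|_{\mathcal F}\le D(\hat P)+D(P)\le2D(P)+1/n$. Apply Proposition 3. ■

The quantity $D(P)$ is a maximum of $|S|$ i.i.d. uniform deviations, so the classical covering-number bounds apply to it (see Mendelson, 2003). This gives a risk bound with no discrepancy term. We do not claim a converse for each fixed class, since the function in our lower bound depends on $n$.

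### 6.2 Rate of Convergence

Now let the learner choose the sampling times within the window, and put

$$
\mathcal W_N(t)=\inf_{\mathbf t\in[T_1,T_2]^N}\mathcal E_2(\mathbf t,t).
$$

**Theorem 9** *Let $0<T_1<T_2<2T_1$, $T=T_2-T_1$ and $N\ge2$.*

*(a) If $0<t<T_1$, then $\mathcal W_N(t)=1$.*

*(b) If $T_2<t<2T_1$, then*

$$
\frac1{128}\min\Big\{1,\frac{t-T_1}{T\sqrt N}\Big\}\le\mathcal W_N(t)\le22\min\Big\{1,\frac{t-T_1}{T\sqrt N}\Big\}.
$$

*(c) If $t\in[T_1,T_2]\cup[2T_1,2T_2]$, then $\mathcal W_N(t)\le7/\sqrt N$.*

Thus uniform extrapolation to earlier times is impossible, and the difficulty of extrapolation to later times is not monotone in $t$. For a narrow window, a fixed small error requires of order $(T_1/T)^2$ samples just before $2T_1$, but only a bounded number at $2T_1$.

## 7. Conclusion

For finitely many sampling times, confined walks describe exactly where the law of a Lévy process is determined in a way that is uniformly stable in total variation. At reachable times, the discrepancy term of Zhang and Tao (2013) can be removed for translation-invariant classes and for finite lists of processes. At all other times, even two symmetric candidates can make the data useless. For the time-averaged risk under deterministic snapshots, the empirical risk already has the optimal coefficient of the discrepancy.

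Our examples use very large jumps and intensities. We have not determined the minimax rates under fixed bounds on the characteristic triplet.

## Appendix A. Proof of Theorem 4

We realize the relations first by polynomials in square-zero variables, then by probability measures on a finite group, and finally by processes on $\mathbb Z$.

### A.1 Square-Zero Variables

Write $[n]=\{1,\dots,n\}$ and let $F:\mathcal L^n\to\{0,1\}$. A *rule* is a triple $(J,x,x')$ with $\emptyset\ne J\subset[n]$ and $x,x'\in\mathcal L^J$, such that $F(x,w)=F(x',w)$ for all $w\in\mathcal L^{[n]\setminus J}$.

**Lemma 10** *There are a finite set $Y$ of commuting variables, distinct $p_1,\dots,p_n\in Y$, and elements $a_{j,x}$ $(j\in[n],\,x\in\mathcal L)$ of $\mathbb R[Y]/(y^2:y\in Y)$ with nonnegative coefficients, such that:*

1. *every monomial of $a_{j,x}$ contains $p_j$ and no other $p_i$;*
2. *$\prod_{j\in J}a_{j,x_j}=\prod_{j\in J}a_{j,x'_j}$ for every rule $(J,x,x')$;*
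3. *$\prod_{j\in[n]}a_{j,x_j}\ne0$ if and only if $F(x)=1$.*

The additive masks in the proof follow the style of non-interactive secure computation (Beimel et al., 2014). Excluding a set by giving its elements too few values to share is a device of Hodkinson and Otto (2003).

**Proof.** Consider a finite set $Y$ of *tokens* with capacities $c\in\mathbb N^Y$, which includes tokens $p_1,\dots,p_n$ of capacity one. For each $j$, consider a finite set $V_j$ of *views*. Each $v\in V_j$ has a label in $\mathcal L$ and a load $\tau(v)\in\mathbb N^Y$, with $\tau(v)(p_i)=\mathbf 1_{i=j}$. A tuple $v_J=(v_j)_{j\in J}$ has load $\tau(v_J)=\sum_{j\in J}\tau(v_j)$. It is *feasible* if $\tau(v_J)\le c$.

For $\emptyset\ne U\subset[n]$, a *$U$-scheme* consists of such data, a function $\Phi:\prod_{j\in U}V_j\to\mathbb Z_2$, and one bijection $\beta$ for each rule $(J,x,x')$. This bijection maps the feasible $J$-tuples labelled $x$ onto those labelled $x'$. We require:

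- **(S1)** $\tau(\beta v_J)=\tau(v_J)$.
- **(S2)** In a feasible $(J\cup U)$-tuple whose $J$-part is labelled $x$, replacing $v_J$ by $\beta v_J$ does not change $\Phi(v_U)$.
- **(S3)** Every $x\in\mathcal L^n$ labels some feasible $[n]$-tuple, and every such tuple has $\Phi(v_U)=F(x)$.

Taking $Y=\{p_1,\dots,p_n\}$, $V_j=\mathcal L$ and $\Phi=F$ gives an $[n]$-scheme. We will reduce $U$ to a single index.

*Step 1: making all capacities one.* Replace each token $y$ by $c(y)$ copies of capacity one. Replace a view $v$ by all pairs $(v,\iota)$, where $\iota$ consists of an injection $[\tau(v)(y)]\to[c(y)]$ for each $y$. The new load is the set of copies in the images. Labels and $\Phi$ are inherited.

Every feasible new tuple lies over a feasible old one. Conversely, fix a feasible $v_J$ and a set $W$ containing exactly $\tau(v_J)(y)$ copies of each $y$. There are $\prod_y\tau(v_J)(y)!$ feasible new tuples over $v_J$ with load $W$. By (S1), the count over $\beta v_J$ is the same. Hence $\beta$ lifts to a load-preserving bijection, and (S2) and (S3) persist.

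After this step, loads are subsets of $Y$, and feasibility means disjointness.

*Step 2: removing an index.* Start from a $(U\cup\{h\})$-scheme as produced by Step 1, where $h\notin U\ne\emptyset$. Let $\mathcal U$ be the set of feasible $U$-tuples, and put $R=\mathbb Z_2^{\mathcal U}$. A *colouring* of $D\subset Y$ is a map $r:D\to R$, which we identify with its graph in $Y\times R$. For $u\in\mathcal U$ with $\tau(u)\subset D$, put

$$
\langle r,u\rangle=\sum_{y\in\tau(u)}r(y)_u\in\mathbb Z_2.
$$

For $j\ne h$, the new views are the pairs $(v,r)$ in which $v\in V_j$ and $r$ colours $\tau(v)$. For $h$, they are the pairs $(v,r)$ in which $v\in V_h$, $r$ colours all of $Y$, and

$$
\langle r,u\rangle=\Phi(v,u)\qquad\text{for all }u\in\mathcal U. \tag{6}
$$

Labels are inherited. Different equations in (6) involve disjoint nonempty sets of binary unknowns, so (6) is solvable for every $v$.

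The *offer* of an $h$-view $(v,r)$ is the restriction $o$ of $r$ to $Y\setminus\tau(v)$. Call $G\subset Y\times R$ *forbidden* if it is contained in no offer. Forbidden sets are nonempty. The new tokens and loads are as follows.

| Token | Capacity | Load of $(v,r)$ for $j\ne h$ | Load of an $h$-view $(v,r)$ with offer $o$ |
|---|---|---|---|
| $y\in Y$ | $1$ | $\mathbf 1_{y\in\tau(v)}$ | $\mathbf 1_{y\in\tau(v)}$ |
| $e\in Y\times R$ | $1$ | $\mathbf 1_{e\in r}$ | $\mathbf 1_{e\notin o}$ |
| forbidden $G$ | $\lvert G\rvert-1$ | $\lvert G\cap r\rvert$ | $\lvert G\rvert-1-\lvert G\cap o\rvert$ |

The last entry is nonnegative because $G\not\subset o$. By the first row, a feasible new tuple lies over a feasible old tuple.

Consider a new tuple over a feasible $v_J$, and let $g$ be the union of the colourings of its members other than $h$. The table gives two facts.

- **(F1)** If $h\notin J$, the tuple is feasible exactly when $g$ is contained in some offer. Indeed, if $g$ is forbidden, then the token $G=g$ is overloaded. If $g\subset o$, then $|G\cap g|\le|G\cap o|\le|G|-1$ for all forbidden $G$. The load depends only on $g$.
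- **(F2)** If $h\in J$ has view $(v_h,r)$ and offer $o$, the tuple is feasible exactly when $g\subset o$. Necessity follows from the second row. When $g\subset o$, the loads on $e$ and $G$ are $1-\mathbf 1_{e\in o\setminus g}$ and $|G|-1-|G\cap(o\setminus g)|$. So the load depends only on $o\setminus g$, which is the restriction of $r$ to $Y\setminus\tau(v_J)$.

For a new $U$-tuple over $u\in\mathcal U$ with colouring $g$, define $\Phi'=\langle g,u\rangle$. Put $\Phi'=0$ on all other $U$-tuples. By (F2) and (6),

$$
\Phi'=\Phi(v_h,v_U)\quad\text{on every feasible tuple whose indices include }U\cup\{h\}. \tag{7}
$$

Every feasible old $[n]$-tuple has a feasible lift, obtained from any solution of (6). Together with (7), this proves (S3). It remains to lift the bijection $\beta$ of each rule.

Suppose first that $h\notin J$. Map $(v_J,g)$ to $(\beta v_J,g)$. By (S1) and (F1), this is a load-preserving bijection. To check (S2), take a feasible new $(J\cup U)$-tuple. By (F1) and (F2), some $h$-view can be added to it feasibly. The enlarged tuple stays feasible after the replacement, since its load is unchanged. Now (7) and the old (S2) show that $\Phi'$ is unchanged.

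Suppose next that $h\in J$. By (F2), the feasible new tuples correspond to pairs $(v_J,r)$ in which $v_J$ is feasible and $r$ solves (6) for $v_h$. Fix $v_J$, put $v'_J=\beta v_J$ and $D=Y\setminus\tau(v_J)$, and fix a colouring $r_0$ of $D$. We claim that $r_0$ has equally many extensions solving (6) for $v_h$ and for $v'_h$.

Each equation with $\tau(u)\not\subset D$ halves the number of extensions, whatever its right-hand side. An equation with $\tau(u)\subset D$ is a condition on $r_0$ alone. If such a $u$ exists, the tokens $p_j$ force $J\cap U=\emptyset$. Then $(v_J,u)$ is feasible, and the old (S2) gives $\Phi(v_h,u)=\Phi(v'_h,u)$. The conditions on $r_0$ therefore coincide, which proves the claim.

Match the two sets of extensions for each $(v_J,r_0)$. By (F2), this gives a load-preserving bijection over $\beta$. Again (7) and the old (S2) give the new (S2). We have constructed a $U$-scheme.

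*Step 3: the polynomials.* Alternate Steps 2 and 1 to reach an $\{n\}$-scheme in which loads are sets and capacities are one. Let $a_{j,x}$ be the sum of $\prod_{y\in\tau(v)}y$ over the views $v\in V_j$ labelled $x$. For $j=n$, keep only the views with $\Phi(v)=1$.

In a product over $j\in J$, exactly the feasible tuples survive. Property 1 holds by construction, Property 2 follows from (S1) and (S2), and Property 3 follows from (S3). ■

### A.2 Probability Measures on a Finite Group

For measures $(\mu_x)_{x\in\mathcal L}$, let $\mu^z$ be the convolution containing $z_x$ copies of each $\mu_x$. We use the same notation for products in an algebra.

**Lemma 11** *Fix relations as in Section 4.3, an integer $n_0\ge1$ and $\delta>0$. There are probability measures $\mu_x$ on some $\mathbb Z_2^d$ and a map $\pi_0:\mathbb Z_2^d\to M$ such that, whenever $|z|\le n_0$,*

$$
d_{\rm TV}(\mu^z,\mu^{z'})\le\delta\quad\text{for all }z'\sim z,\qquad\mu^z\{\pi_0=[z]\}\ge1-\delta.
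$$

**Proof.** Fix a class $\mathfrak c$ whose elements have size $n\in[n_0]$. Apply Lemma 10 to $F(x_1,\dots,x_n)=\mathbf 1\{x_1+\dots+x_n\in\mathfrak c\}$, and put $a_x=\sum_ja_{j,x}$. If $z=x_1+\dots+x_k$, then Property 1 gives

$$
a^z=\sum_{\iota:[k]\to[n]\text{ injective}}\ \prod_{i=1}^ka_{\iota(i),x_i}.
$$

Since $\sim$ is compatible with addition, Property 2 applies term by term and gives $a^z=a^{z'}$ whenever $z\sim z'$.

By Property 3, the common value of $a^z$ on $\mathfrak c$ is nonzero. Choose one of its monomials $y_W=\prod_{y\in W}y$, with coefficient $\gamma>0$. This monomial contains every $p_j$, so it does not occur in $a^z$ when $|z|<n$. Moreover, $a^z=0$ when $|z|>n$, and also when $|z|=n$ and $z\notin\mathfrak c$. Thus, for every $z$,

$$
\text{the coefficient of }y_W\text{ in }a^z\text{ is }\gamma\,\mathbf 1_{z\in\mathfrak c}. \tag{8}
$$

Multiplying all $a_x$ by one positive constant, and changing $\gamma$ accordingly, we may assume that all their coefficients together sum to at most one.

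We next imitate a square-zero variable by a signed measure. On $H=\mathbb Z_2^{2l}$, take the bent function $\chi(g)=(-1)^{g_1g_2+\dots+g_{2l-1}g_{2l}}$ (Rothaus, 1976), and put $e=\chi/|H|$. For $g'\ne0$, the function $g\mapsto\chi(g)\chi(g+g')$ is a nontrivial character up to sign. Hence

$$
\|e\|_1=1,\qquad e*e=\delta_0/|H|.
$$

On $H^Y$, substitute for the variable $y$ the measure that equals $e$ on the factor $y$ and $\delta_0$ on the other factors. Let $\alpha_x$ be the result of this substitution in the square-free representative of $a_x$. A monomial containing a square becomes a measure of norm at most $1/|H|$. Therefore, as $l\to\infty$,

$$
\|\alpha^z-\alpha^{z'}\|_1\to0\qquad(z\sim z'). \tag{9}
$$

Define

$$
\theta(g)=\prod_{y\in W}\chi(g_y)\mathbf 1_{g_y\ne0}\prod_{y\notin W}\mathbf 1_{g_y=0}.
$$

Its integral against the image of a monomial tends to $1$ for $y_W$ and to $0$ for every other monomial. By (8), $\int\theta\,d\alpha^z\to\gamma\mathbf 1_{z\in\mathfrak c}$.

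Since $\sum_x\|\alpha_x\|_1\le1$, there is a probability measure $\omega\ge\sum_x|\alpha_x|$. Define probability measures on $H^Y\times\mathbb Z_2$ by

$$
\nu_x(g,b)=\tfrac12\big(\omega(g)+(-1)^b\alpha_x(g)\big).
$$

Convolving gives $\nu^z(g,b)=\frac12\big(\omega^{*|z|}(g)+(-1)^b\alpha^z(g)\big)$. Equivalent elements have equal size, so (9) gives $d_{\rm TV}(\nu^z,\nu^{z'})\to0$ for $z\sim z'$. The statistic $(-1)^b\theta(g)$ lies in $[-1,1]$, and its mean under $\nu^z$ tends to $\gamma\mathbf 1_{z\in\mathfrak c}$.

Finally, let $\mu_x$ be the product of $k_0$ independent copies of this construction for each of the finitely many classes $\mathfrak c$. Let $\pi_0$ return the class whose averaged statistic exceeds its threshold $\gamma/2$, if there is exactly one such class. Otherwise let it return the class of $0$.

The constants $\gamma$ do not depend on $l$. By Chebyshev's inequality, we can choose $k_0$ so that the decoding error is at most $\delta$ for all $|z|\le n_0$ and all large $l$. With $k_0$ fixed, increasing $l$ makes the required total variation distances at most $\delta$. ■

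### A.3 Processes on the Integers

**Proof of Theorem 4.** Put $\delta=\eta/3$. We describe the construction for $X$, choosing every parameter large enough to serve for $X'$ as well. Choose $n_0$ with $\Pr\{|X_{\max I}|>n_0\}\le\delta$, and apply Lemma 11.

Replace each jump $z$ of $X$ by an independent vector $\pm g$. Here the sign is fair, and $g\sim\mu^z$ is read as an element of $\{0,1\}^d\subset\mathbb Z^d$. This gives a symmetric compound Poisson process $G$ on $\mathbb Z^d$. Let $\bar G_s\in\{0,1\}^d$ be its reduction modulo two. Conditionally on $X_s=z$, the law of $\bar G_s$ is $\mu^z$.

Let $\Xi$ be an independent process whose coordinates are independent differences of two Poisson processes of rate $\Lambda$. Since $G_s-\bar G_s\in2\mathbb Z^d$, inequality (4) gives

$$
d_{\rm TV}(G_s+2\Xi_s,\ \bar G_s+2\Xi_s)\le\frac{\mathbb E\|G_s-\bar G_s\|_1}{2\sqrt{\Lambda s}}\le\delta\qquad(s\in I), \tag{10}
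$$

provided that $\Lambda$ is large.

Next choose an integer $b_0$ so that, for every $s\in I$, the vector $G_s+2\Xi_s$ lies in $\mathcal Q=\mathbb Z^d\cap(-b_0/2,b_0/2)^d$ with probability at least $1-\delta$. The homomorphism $\phi(v)=\sum_ib_0^{i-1}v_i$ is injective on $\mathcal Q$. Let $P$ be the law of the elementary process $Z=\phi(G+2\Xi)$.

Put $\pi(\phi(v))=\pi_0(v\bmod2)$ for $v\in\mathcal Q$, and define $\pi$ arbitrarily elsewhere. The event $\pi(Z_s)\ne[X_s]$ requires that $|X_s|>n_0$, that decoding fails, or that $G_s+2\Xi_s\notin\mathcal Q$. Its probability is at most $3\delta$.

Fix a representative $z(\mathfrak c)$ of each class. Let $\kappa_s(\mathfrak c,\cdot)$ be the law of $\phi(g+2\Xi_s)$, where $g\sim\mu^{z(\mathfrak c)}$ is independent of $\Xi$. By (10), the choice of $n_0$, and Lemma 11, we get $d_{\rm TV}(P_s,\kappa_s[X_s])\le3\delta$. ■

## Appendix B. Proofs of Theorems 5, 6 & 7

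**Proof of Theorem 5.** Put

$$
q=|S|,\qquad t^*=\max\mathcal T,\qquad m=\frac{64}{\varepsilon^2\min S},\qquad j_0=\Big\lfloor\frac{16\,q\,m\,t^*}{\varepsilon}\Big\rfloor.
$$

Then $(j_0+1)^q\le L_0$. Let $\rho$ be a large integer, and put $k_s=\lfloor\rho s\rfloor$ and $b=\lceil\rho^{3/4}\rceil$. All limits below are taken as $\rho\to\infty$.

Use the letters $A,B$ and $C_s,D_s$ for $s\in S$, with the relations

$$
k_sA+C_s\ \sim\ k_sB+D_s\qquad(s\in S). \tag{11}
$$

The number of letters $B$ will play the role of the position of a walk. The letters $C_s,D_s$ limit how many positions that walk can visit.

Let $W$ be the sum of $2q+2$ independent compound Poisson processes, each of rate $m$. For each $s$, one has jump $C_s$ and one has jump $D_s$. The remaining two have jumps $\xi A$ and $\xi B$, with $\xi$ uniform on $\{1,\dots,b\}$. Let $\Pi$ be an independent Poisson process of rate $\rho$, and set

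$$
X=\Pi A+W,\qquad X'=\Pi B+W.
$$

*Step 1: the classes are close at the sampling times.* Fix $s\in S$. Except with probability $e^{-ms}$, the process $W$ has a jump of type $\xi A$ by time $s$. Shifting the first such jump by $j$ changes its law by at most $|j|/b$ in total variation. Applying (4) to the coordinate $C_s$ as well, we obtain

$$
d_{\rm TV}(X_s,\ k_sA+C_s+W_s)\le e^{-ms}+\frac{\mathbb E|\Pi_s-k_s|}b+\frac1{\sqrt{ms}}\le\frac\varepsilon4+o(1).
$$

Here we used $e^{-ms}\le(ms)^{-1/2}\le\varepsilon/8$ and $\mathbb E|\Pi_s-k_s|\le\sqrt{\rho s}+1$. The same bound compares $X'_s$ with $k_sB+D_s+W_s$. By (11),

$$
d_{\rm TV}([X_s],[X'_s])\le\varepsilon/2+o(1). \tag{12}
$$

*Step 2: typical values at the target times.* Let $\mathcal A_\rho$ be the set of all $z$ such that

$$
\sum_{s\in S}(z_{C_s}+z_{D_s})\le j_0,\qquad z_B\le j_0b,\qquad\operatorname{dist}(z_A,\rho\mathcal T)\le(j_0+1)b.
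$$

Define $\mathcal B_\rho$ by exchanging $A$ and $B$.

The expected number of jumps of $W$ by time $t^*$ is at most $4qmt^*$. By Markov's inequality, this number exceeds $j_0$ with probability at most $\varepsilon/4$. Also, $\Pr\{|\Pi_t-\rho t|>b\}\le\rho t^*/b^2=o(1)$ for $t\le t^*$. Hence, uniformly in $t\in\mathcal T$,

$$
\Pr\{X_t\in\mathcal A_\rho\}\ge1-\tfrac\varepsilon4-o(1),\qquad\Pr\{X'_t\in\mathcal B_\rho\}\ge1-\tfrac\varepsilon4-o(1). \tag{13}
$$

*Step 3: for large $\rho$, no class meets both $\mathcal A_\rho$ and $\mathcal B_\rho$.* Every move preserves the quantities

$$
z_A+z_B,\qquad z_B-\sum_{s\in S}k_sz_{D_s},\qquad z_{C_s}+z_{D_s}\quad(s\in S).
$$

So an element of a given class is determined by $(z_{D_s})_{s\in S}$. A class that meets $\mathcal A_\rho$ therefore has at most $(j_0+1)^q\le L_0$ elements.

Suppose that the assertion fails for infinitely many $\rho$. For each of them, there is a chain of moves $z^0,\dots,z^l$ from $\mathcal A_\rho$ to $\mathcal B_\rho$ with $l<L_0$. Pass to a subsequence along which $l$, the relation used at each step, and its direction are all constant. Since $\mathcal T$ is compact, we may also assume that $z_A^0/\rho\to t\in\mathcal T$.

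Because $z_B^0=o(\rho)$ and $k_s/\rho\to s$, the limits $x_i=\lim z_B^i/\rho$ exist. They satisfy $x_0=0$ and $|x_i-x_{i-1}|\in S$. Since $0\le z_B^i\le z_A^0+z_B^0$, they lie in $[0,t]$. Since $z_A^l=o(\rho)$, we have $x_l=t$. Thus $L_S(t)\le l<L_0$, which contradicts (5).

*Step 4: the separating function.* Let $g:M\to\{-1,0,1\}$ equal $1$ on the classes that meet $\mathcal A_\rho$, equal $-1$ on those that meet $\mathcal B_\rho$, and vanish elsewhere. If $g([z])\ne0$, then $\operatorname{dist}(z_A+z_B,\rho\mathcal T)\le(2j_0+1)b$.

For $s\in S$, the value of $(z_A+z_B)/\rho$ at $X_s$ or $X'_s$ tends to $s$ in probability. Moreover, $s\notin\mathcal T$ because $L_S(s)=1<L_0$. Hence $g([X_s])$ and $g([X'_s])$ vanish with probability $1-o(1)$.

Fix a large $\rho$, apply Theorem 4 with $I=S\cup\mathcal T$ and $\eta=\varepsilon/8$, and put $f=g\circ\pi$. Kernels do not increase total variation, so (12) gives $d_{\rm TV}(P_s,Q_s)\le\varepsilon$ on $S$. The assertions about $f$ follow from (13) and the preceding paragraph. ■

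**Proof of Theorem 6.** The data are equivalent to a finite number $N'$ of independent snapshots. Let $S$ consist of their times together with $t_1,\dots,t_N$, and put $\eta=\varepsilon/\max\{5,N'\}$.

Only countably many times are reachable from $S$. Hence there is a compact set $\mathcal T\subset[T_1,T_2]$ of unreachable times with Lebesgue measure at least $(1-\eta)T$. Apply Theorem 5 with accuracy $\eta$, and multiply its function by $\sigma$ to obtain $f$.

Under both processes, the risks at the times $t_i$ have absolute value at most $\eta\sigma$. The risks at times in $\mathcal T$ have absolute value at least $(1-2\eta)\sigma$. Therefore

$$
(1-3\eta)\sigma\le\Sigma_N^{(*)}\le(1+\eta)\sigma.
$$

Under $P$,

$$
\mathrm Ef\ge\big((1-\eta)(1-2\eta)-\eta\big)\sigma\ge(1-4\eta)\sigma\ge(1-\varepsilon)\Sigma_N^{(*)}.
$$

In the same way, $\mathrm Ef\le-(1-\varepsilon)\Sigma_N^{(*)}$ under $Q$.

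The two data distributions are within $N'\eta\le\varepsilon$ in total variation. Both the event $\{\hat\theta>0\}$ and the choice of $\hat f$ define tests between $P$ and $Q$. Each test errs with probability at least $(1-\varepsilon)/2$ under one of the processes. An error costs at least $|\mathrm Ef|$ in (a), and exactly $2|\mathrm Ef|$ in (b). ■

**Proof of Theorem 7.** Suppose that $t$ is not reachable. Apply Theorem 5 with $\mathcal T=\{t\}$. The two risks differ by at least $2(1-2\varepsilon)$, so (3) gives

$$
\mathcal E_k(\mathbf t,t)\ge(1-2\varepsilon)(1-n|S|\varepsilon)
$$

for all small $\varepsilon$. Let $\varepsilon\to0$.

Suppose that $t$ is reachable. We use the minimum distance method of Yatracos (1985). For each $s\in S$ and each pair of candidates, choose a set $E$ that attains their total variation distance at time $s$. There are at most $k^2|S|/2$ such pairs $(s,E)$. Let $D_0(Q)$ be the maximum of $|Q_s(E)-\hat\mu_s(E)|$ over them, and let $\hat P$ minimize $D_0$ on the list.

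For the true process $P$ and every $s\in S$,

$$
d_{\rm TV}(\hat P_s,P_s)\le D_0(\hat P)+D_0(P)\le2D_0(P).
$$

By Proposition 3, $|\hat P_tf-P_tf|\le4L_S(t)D_0(P)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb ED_0(P)\le\sqrt{\ln(k^2|S|)/(2n)}$, and the bound follows. ■

## Appendix C. Proof of Theorem 9

Rescale time so that $T_1=1$ and $T_2=1+T$.

*Upper bounds.* For (c), place all samples at $t$ or at $t/2$, whichever lies in the window. Then $L_S(t)\le2$, and Theorem 7 gives the bound $2\sqrt{8\ln4/N}\le7/\sqrt N$.

For (b), put $j=\lceil(t-1)/T\rceil$ and $s=1+(t-1)/j\in(1,T_2]$. The walk with steps $+s,-1,+s,\dots,-1,+s$, in which $+s$ occurs $j$ times, stays in $[0,t]$ and ends at $t$. Its length is $2j-1\le3(t-1)/T$. Place $\lfloor N/2\rfloor\ge N/3$ samples at each of the times $1$ and $s$. Since $3\sqrt{24\ln8}<22$ and $\mathcal W_N\le1$, Theorem 7 gives the upper bound.

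*The construction.* Fix $\Lambda>0$. Let $\rho\to\infty$ through the integers, and put $k_1=\lfloor\rho-\rho^{2/3}\rfloor$. Use the letters $A,B,C,D$, with the relations

$$
kA+(k-k_1)C\ \sim\ kB+(k-k_1)D\qquad(k\ge k_1).
$$

Let $\Pi,U,U'$ be independent Poisson processes of rates $\rho$, $\Lambda\rho^2$ and $\Lambda\rho^2$. Set

$$
X=\Pi A+UC+U'D,\qquad X'=\Pi B+UC+U'D,\qquad J_s=\Pi_s-k_1.
$$

*The data are close.* Uniformly in $s\in[1,T_2]$, we have $0\le J_s\le U_s$ with probability $1-o(1)$. On this event,

$$
X_s\sim\Pi_sB+(U_s-J_s)C+(U'_s+J_s)D.
$$

Condition on $\Pi_s$ and apply (4). Since $\mathbb EJ_s^2\le\rho T_2+(\rho T+\rho^{2/3}+1)^2$, we obtain

$$
d_{\rm H}^2\big((\Pi_s,U_s-J_s,U'_s+J_s),\,(\Pi_s,U_s,U'_s)\big)\le\frac{2\,\mathbb EJ_s^2}{\Lambda\rho^2s}\le\frac{2T^2}\Lambda+o(1),
$$

again uniformly in $s$.

Apply Theorem 4 with $I=[1,T_2]\cup\{t\}$ and $\eta=1/\rho$. For every design $\mathbf t\in[1,T_2]^N$, the data distributions under the resulting processes $P,Q$ are within

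$$
\Delta=\sqrt{2NT^2/\Lambda}+o(1) \tag{14}
$$

in total variation. The error term does not depend on the design.

*Lower bound in (a).* If $t<1$, then $0<\Pi_t<k_1$ with probability $1-o(1)$. No move applies to an element with $z_A+z_B<k_1$, so its class is a singleton. Let $g$ be the sign of $z_A-z_B$ on these classes and zero elsewhere, and put $f=g\circ\pi$. Then $P_tf\to1$ and $Q_tf\to-1$. By (3) and (14),

$$
\mathcal W_N(t)\ge1-\sqrt{2NT^2/\Lambda}.
$$

Let $\Lambda\to\infty$.

*Lower bound in (b).* The region $\{z_A+z_B<2k_1\}$ is a union of classes. On this region, define

$$
\Psi(z)=z_C-z_A+k_1\mathbf 1_{z_A\ge k_1}.
$$

Consider a move within the region, between $z+kA+(k-k_1)C$ and $z+kB+(k-k_1)D$. Since $k\ge k_1$, we must have $z_A<k_1$. So $\Psi$ equals $z_C-z_A$ at both ends of the move. Hence $\Psi$ is constant on classes.

Since $1<t<2$, we have $k_1\le\Pi_t<2k_1$ with probability $1-o(1)$. On this event, $\Psi(X_t)=U_t-J_t$ and $\Psi(X'_t)=U_t$. Let $g$ be the indicator of the classes in the region with $\Psi\le\Lambda\rho^2t$, and put $f=g\circ\pi$.

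We have $J_t/\rho\to t-1$ in probability. The central limit theorem for $U_t$ therefore gives

$$
P_tf-Q_tf\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int_0^ae^{-x^2/2}\,dx\ \ge\ \frac{\min\{a,1\}}3,\qquad a=\frac{t-1}{\sqrt{\Lambda t}}.
$$

Take $\Lambda=32NT^2$, so that $a\ge(t-1)/(8T\sqrt N)$. For large $\rho$, the two risks differ by at least $\min\{a,1\}/4$, and (14) gives $\Delta\le1/2$. By (3),

$$
\mathcal W_N(t)\ge\frac{\min\{a,1\}}{16}\ge\frac1{128}\min\Big\{1,\frac{t-1}{T\sqrt N}\Big\}.\qquad\blacksquare
$$
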